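\documentclass[11pt]{amsart}
\usepackage[hmargin=1.0in,height=8.3in]{geometry}
\usepackage{amsthm,amsmath,amssymb,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\gl}{\underline{\gamma}}
\newcommand{\gu}{\overline{\gamma}}
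\newcommand{\Dp}{\mathsf{D}}
\newcommand{\Pp}{\mathsf{P}}

\title[When information is a normal good]{When Information Is a Normal Good: Costly Observation and Consumption Under Habit Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines when a richer investor is willing to pay more for information about a hidden drift. The stock has constant volatility and a general drift, and admits a martingale measure satisfying a dual integrability condition. The investor has a linear addictive habit and a $C^3$ utility with risk tolerance $\cT$, whose relative risk aversion has infimum $\gl>0$ and supremum $\gu<\infty$. Suppose that she receives $n$ private reports at fixed dates and is offered further information that arrives no earlier than the last report. Her reservation price is nondecreasing in wealth in all such models if and only if $\cT'\geq 1-(\gl/\gu)^n$. If the reports are replaced by an arbitrary feed with a fixed expiry date, the condition becomes $\cT'\geq1$ or constant relative risk aversion. If the timing is unrestricted, only constant relative risk aversion remains. We also prove that decreasing absolute risk aversion is necessary and sufficient for the cancellation region of a costly subscription to be a lower interval of wealth in every model.
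\end{abstract}

\maketitle

\section{Introduction}

We consider an investor who sees stock prices for free and can buy further information about the drift out of her wealth. Our starting point is the two-stage model of Yang and Yu \cite{YY}. Their investor pays for full observation of an Ornstein--Uhlenbeck drift, ends the subscription at a stopping time, and then invests and consumes under habit formation, using prices and what she has already learned. For power utility they characterize the value function by a variational inequality and show that it decreases with the initial habit and the information cost. This leaves open a basic question about behavior. Who keeps paying for information? If an investor renews an expiring subscription at a given fee, will a richer investor, or one with a lower habit, renew it too? When the answer is yes for every fee, the renewal is a \emph{normal good}.

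Portfolio choice with a hidden drift is a classical subject, see \cite{Lakner,Brendle}. Monetary values of information are computed in \cite{ABS,CHN,JS,PZ}, with explicit results for power, logarithmic or exponential utility, where scaling settles the effect of wealth. The claim that the rich buy more information goes back to Arrow \cite{Arrow}, who used it to link information to income inequality. Peress \cite{Peress} derives it from decreasing absolute risk aversion (DARA) in a static model with small risks. Cabrales, Gossner and Serrano \cite{CGS1,CGS2} obtain exact results for general utilities in a static model where no investment is worth making without information. The alternative to buying is then riskless, and the role of DARA goes back to Pratt \cite{Pratt}. Whitmeyer \cite{Whit} and De Lara \cite{DL} compare values of information measured in units of utility. These results do not cover an investor with a general utility who trades dynamically and already holds private information. Her alternative to buying carries a risk that she cannot hedge, and Arrow--Pratt comparisons are known to be fragile in that situation \cite{Ross}.

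We answer the question for $C^3$ utilities whose relative risk aversion has infimum $\gl>0$ and supremum $\gu<\infty$. The drift need not be Gaussian or Markov; it is restricted only by Assumption \ref{as:M}. Let $\cT=-U'/U''$. Theorem \ref{main} shows that a renewal after $n$ reports, delivered at fixed dates, is normal in every model if and only if
\[
\cT'\geq 1-(\gl/\gu)^n .
\]
For $n=0$ this is DARA. Unless relative risk aversion is constant, each further report raises the bound, and for every $n$ some utility satisfies the condition for $n$ reports but not for $n+1$. The theorem also gives the exact conditions for renewals of arbitrary feeds, which include continuous observation up to a fixed date, and for arbitrary enlargements of the filtration. Theorem \ref{cancel} returns to the stopping problem of \cite{YY}, now with trading and consumption in both stages. It shows that cancellation is governed by a wealth threshold in every model if and only if the utility is DARA.

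The proof uses the feature of \cite{YY} that private information expires, after which the market is complete. We measure the gain from a renewal in two ways, at fixed wealth and at fixed marginal utility. Trading averages the second gain, whereas a report averages the first. Passing from one to the other and back multiplies an elasticity bound by $\gu/\gl$, and we construct markets in which this factor is approached at every report. Several ingredients are known. The removal of the linear habit follows \cite{DZ,SS}, and the complete-market formula is the usual martingale method \cite{KS}. Kramkov and S\^irbu \cite{KrS} showed that value functions inherit bounds on relative risk aversion; we give a short proof of the conditional version that we need. The dividing line $\cT'=1$ for the effect of investment opportunities on the marginal value of wealth appears in Gollier \cite{Gollier}. To our knowledge, the conditions indexed by $n$ and their sharpness are new.

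Section \ref{sec2} sets up the model and states the two theorems. Section \ref{sec3} treats the interior problem that remains once private information has expired. Section \ref{sec4} studies the exterior decision to buy information and proves the theorems. Two technical proofs are deferred to Appendices \ref{appA} and \ref{appB}.

\section{Mathematical Model and Preliminaries}\label{sec2}

\subsection{Market model}
Let $(\Omega,\cF_T,\FF,\PP)$ satisfy the usual conditions, with $T<\infty$. The bond price is one and the stock price follows
\[
dS_t=\mu_tS_t\,dt+\sigma S_t\,dW_t .
\]
Here $S_0,\sigma>0$ are constants, $W$ is an $\FF$-Brownian motion, and $\mu$ is progressively measurable with $\int_0^T\mu_t^2dt<\infty$. Put $R_t=W_t+\int_0^t\mu_r/\sigma\,dr$, and let $\FF^S$ be the augmented filtration of $S$, or equivalently of $R$. An \emph{information flow} is a filtration $\GG$ with $\FF^S\subset\GG\subset\FF$.

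The investor holds the amount $\pi_t$ in the stock, consumes at rate $C_t$ and pays cumulative information costs $K_t$. Her wealth and habit satisfy
\[
d\hat X_t=\sigma\pi_t\,dR_t-C_t\,dt-dK_t,\qquad dZ_t=(\delta(t)C_t-\alpha(t)Z_t)\,dt,\qquad Z_0\geq0,
\]
where $\alpha,\delta\geq0$ are continuous and deterministic. The controls are progressively measurable for her flow, with $\int_0^T(\pi_t^2+C_t)dt<\infty$, $C\geq Z$ and $\hat X\geq0$. Set
\[
m(t)=\int_t^T e^{\int_t^r(\delta(v)-\alpha(v))dv}dr,\qquad w(t)=1+\delta(t)m(t)\geq1 .
\]
The \emph{plan} $c=C-Z$ and the \emph{surplus} $X=\hat X-mZ$ then obey
\begin{equation}\label{surplus}
dX_t=\sigma\pi_t\,dR_t-w(t)c_t\,dt-dK_t .
\end{equation}
The utility of a plan from time $t$ on is $J_t(c)=\int_t^TU(c_r)dr$, with $U(0)=U(0+)$.

\begin{Assumption}\label{as:U}
$U\in C^3(0,\infty)$, $U'>0$, and $\gamma(c)=-cU''(c)/U'(c)$ satisfies
\[
0<\gl:=\inf_{c>0}\gamma(c)\leq\gu:=\sup_{c>0}\gamma(c)<\infty .
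\]
\end{Assumption}

We write $\cT=-U'/U''$, $I=(U')^{-1}$ and $\tilde U(y)=\sup_{c>0}(U(c)-cy)$. DARA means $\cT'\geq0$, and constant relative risk aversion (CRRA) means $\gl=\gu$.

\begin{Assumption}\label{as:M}
There is a probability $\QQ\sim\PP$ under which $R$ is an $\FF$-Brownian motion, and $H=d\QQ/d\PP$ satisfies $\E[\tilde U(H)^+]<\infty$.
\end{Assumption}

Both assumptions are in force throughout, and both hold in the setting of \cite{YY}. A \emph{model} is a choice of horizon, habit coefficients and market that satisfies Assumption \ref{as:M}.

If $\hat X\geq0$, then $\int\sigma\pi\,dR$ is a $\QQ$-supermartingale. Since $X_T=\hat X_T$, it follows that
\begin{equation}\label{budget}
X_t\geq\E^{\QQ}\Big[\int_t^Tw(r)c_r\,dr+K_T-K_t\,\Big|\,\cF_t\Big].
\end{equation}
Admissibility is therefore equivalent to $c\geq0$ and $X\geq0$. We say that $c$ is \emph{financed} in $\GG$ from $\xi$ at time $t$ if \eqref{surplus}, with $X_t=\xi$ and $K=0$, has a nonnegative solution for $\GG$-progressive controls $(\pi,c)$. Sums and positive multiples of financed plans are financed from the corresponding sums and multiples.

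\subsection{Problem formulation}
Let $u^{\GG}(x)$ be the supremum of $\E[J_0(c)]$ over the plans financed in $\GG$ from the initial surplus $x=\hat X_0-m(0)Z_0>0$.

\begin{definition}
An \emph{upgrade} is a pair of flows $\GG\subset\HH$. It is \emph{normal} if, for every fee $K\geq0$ and all $x'>x>K$,
\begin{equation}\label{normal}
u^{\HH}(x-K)\geq u^{\GG}(x)\quad\Longrightarrow\quad u^{\HH}(x'-K)\geq u^{\GG}(x').
\end{equation}
\end{definition}

Equivalently, the reservation price $\sup\{K\in[0,x):u^{\HH}(x-K)\geq u^{\GG}(x)\}$ is nondecreasing in $x$. It is then nondecreasing in wealth and nonincreasing in the initial habit.

\begin{definition}
An upgrade is a \emph{renewal} if there is a deterministic expiry date $s\in[0,T)$ with
\[
\cG_t=\cH_t\quad(t<s),\qquad \cG_t=\cG_s\vee\cF^S_t\quad(t\geq s).
\]
It is a \emph{renewal after $n$ reports} if, in addition, $\cG_t=\cF_t^S\vee\bigvee_{t_i\leq t}\mathcal R_i$ for deterministic dates $0\leq t_1<\dots<t_n\leq s$ and $\sigma$-fields $\mathcal R_i\subset\cF_{t_i}$.
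\end{definition}

The content of the reports and of the new information is unrestricted. A renewal after zero reports is any upgrade of $\FF^S$. Prolonging the subscription $\cF_{t\wedge s}\vee\cF^S_t$ of \cite{YY} from $s$ to a later date is a renewal. Our main result is the following.

\begin{theorem}\label{main}
Let $U$ satisfy Assumption \ref{as:U}.
\begin{itemize}
\item[(i)] Let $n\geq0$. All renewals after $n$ reports are normal in all models if and only if
\begin{equation}\label{cond}
\cT'(c)\geq1-(\gl/\gu)^n\qquad\text{for all }c>0 .
\end{equation}
\item[(ii)] All renewals are normal in all models if and only if $\cT'\geq1$ on $(0,\infty)$ or $U$ is CRRA.
\item[(iii)] All upgrades are normal in all models if and only if $U$ is CRRA. For any other $U$, normality fails for an upgrade that merely delivers part of a single report earlier.
\end{itemize}
\end{theorem}

\begin{remark}
Let $I(y)=y^{-k_1}+y^{-k_2}$ with $k_1>k_2>0$. Then $\gl=1/k_1$, $\gu=1/k_2$ and $\cT'(I(y))=\sum k_i^2y^{-k_i}/\sum k_iy^{-k_i}$, so $\inf\cT'=1/\gu$. Condition \eqref{cond} becomes $(1-1/\gu)(\gu/\gl)^n\leq1$, which for $n=1$ reads $\gu-\gl\leq1$. With $\gl=2$ and $\gu=2.1$ it holds for thirteen reports and fails for fourteen. Varying $\gu$ shows that the classes in (i) are all distinct.
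\end{remark}

We next let the investor choose the expiry date as she goes. She observes $\FF$ at the cost rate $\kappa>0$ until she cancels, irreversibly. If she is still subscribed at $t<T$ with surplus $x$, her value is
\[
V_t(x)=\esssup_{\tau,\pi,c}\ \E[J_t(c)\,|\,\cF_t].
\]
Here $\tau\in[t,T]$ is an $\FF$-stopping time, the controls are admissible for the flow $\cF_{r\wedge\tau}\vee\cF^S_r$, and $dK_r=\kappa\mathbf 1_{\{r<\tau\}}dr$. Let $\widehat V_t(x)$ be the value with $\tau=t$, and let $V^0_t(x)$ be the value of full information at no cost.

\begin{theorem}\label{cancel}
Let $U$ satisfy Assumption \ref{as:U}.
\begin{itemize}
\item[(i)] Suppose that $U$ is DARA. For every model, $\kappa>0$ and $t<T$, there is an $\cF_t$-measurable $b_t\in[0,\infty]$ such that, for each $x>0$, almost surely
\[
V_t(x)=\widehat V_t(x)\ \text{ on }\{x<b_t\},\qquad V_t(x)>\widehat V_t(x)\ \text{ on }\{x>b_t\}.
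\]
Moreover, $\{b_t<\infty\}=\{V_t^0\not\equiv\widehat V_t\}$ almost surely.
\item[(ii)] If $U$ is not DARA, there are a model, $\kappa>0$ and $x_1<x_2$ with $V_0(x_1)>\widehat V_0(x_1)$ and $V_0(x_2)=\widehat V_0(x_2)$.
\end{itemize}
\end{theorem}

\begin{remark}
In terms of wealth, the threshold is $m(t)Z_t+b_t$. The theorem describes the stopping region; it does not assert that the supremum defining $V_t$ is attained. Consumption before $\tau$ is essential. If no utility accrues before $\tau$ and $U<0$, as in the criterion of \cite{YY}, then $\tau=T$ attains the upper bound zero.
\end{remark}

\section{The Interior Problem after Information Expires}\label{sec3}

\subsection{Conditional value functions}
Let $\cU$ be the set of $f\in C^1(0,\infty)$ with $f'>0$ and
\begin{equation}\label{classU}
\rho^{-\gu}f'(x)\leq f'(\rho x)\leq\rho^{-\gl}f'(x),\qquad x>0,\ \rho\geq1 .
\end{equation}
It contains $U$. For $f\in\cU$ put $f(0)=f(0+)$, $\tilde f(y)=\sup_x(f(x)-xy)$ and $I_f=(f')^{-1}=-\tilde f'$. Conjugation maps $\cU$ bijectively onto the set $\tilde\cU$ of $C^1$ functions whose negative derivative $I_f$ is positive and satisfies
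\begin{equation}\label{classD}
\rho^{-1/\gl}I_f(y)\leq I_f(\rho y)\leq\rho^{-1/\gu}I_f(y),\qquad y>0,\ \rho\geq1 .
\end{equation}

Both classes are convex cones and are invariant under rescaling of the argument. In either class, the values at $1$ and $2$ control a function and its derivative on compact sets. Hence both are closed under integration against a nonzero measure whenever these two values are integrable, and one may differentiate under the integral. Using regular conditional laws, the same holds for conditional expectations of random functions. We always take such versions.

\begin{lemma}\label{value}
Let $\HH$ be a flow, $t<T$, and $\cE\subset\cH_t$ a complete $\sigma$-field. There is an $\cE$-measurable random function $u=u^{\HH}_{t,\cE}\in\cU$, integrable at each $x>0$, such that $u(0)=(T-t)U(0)$ and
\[
u(\xi)=\esssup\big\{\E[J_t(c)|\cE]:\ c\text{ is financed in $\HH$ from $\xi$ at time }t\big\}
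\]
for every $\cE$-measurable $\xi\geq0$. It has the following properties.
\begin{itemize}
\item[(i)] If $\cE\subset\cE'\subset\cH_t$, then $u(x)=\E[u^{\HH}_{t,\cE'}(x)|\cE]$.
\item[(ii)] If $t<t'<T$ and $\cH_{t'-}\subset\cE'\subset\cH_{t'}$, then
\[
u(\xi)=\esssup\ \E\Big[\int_t^{t'}U(c_r)dr+u^{\HH}_{t',\cE'}(X_{t'})\,\Big|\,\cE\Big],
\]
over the admissible controls on $[t,t')$ with $X_t=\xi$ and $K=0$.
\item[(iii)] Suppose that $\cE=\cH_t$, $t<t'\leq T$, and $\cH_r=\cE_r:=\cE\vee\cF^S_r$ for $t\leq r<t'$. Put $M_r=\E[H|\cE_r]/\E[H|\cE]$. Then
\begin{equation}\label{dual}
\tilde u(y)=\E\Big[\int_t^{t'}\tilde U(yw(r)M_r)dr+\tilde u^{\HH}_{t',\cE_{t'}}(yM_{t'})\,\Big|\,\cE\Big],
\end{equation}
without the last term if $t'=T$. When $t'=T$, every $\HH$-progressive $c\geq0$ is financed from its \emph{price} $\E[\int_t^TwMc\,dr|\cE]$ if this is finite. In that case, for $\cE$-measurable $y>0$, the plan $I(ywM)$ has price $I_u(y)$ and conditional utility $u(I_u(y))$.
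\end{itemize}
\end{lemma}

The proof is in Appendix \ref{appA}. Note that $u^{\HH}=u^{\HH}_{0,\cF^S_0}$.

\subsection{Comparison with an informed plan}
The next result converts any informed plan into a plan for a richer investor. The plan is rescaled, and a supplement is added that needs no new information.

\begin{proposition}\label{supplement}
Suppose that $\cT'\geq a$ for some $a\in[0,1]$. Let $s<T$, let $\cG_t=\cG_s\vee\cF_t^S$ for $t\geq s$, and put $f=u^{\GG}_{s,\cG_s}$. Given $\cG_s$-measurable $0<x_0<x_1$, set $\rho=f'(x_1)/f'(x_0)$ and $\lambda=\rho^{-a}$. Then there is a plan $\zeta$, financed in $\GG$ from $x_1-\lambda x_0\geq0$, such that
\begin{equation}\label{key}
\E[J_s(\lambda c+\zeta)|\cG_s]-f(x_1)\geq\rho\lambda\big(\E[J_s(c)|\cG_s]-f(x_0)\big)
\end{equation}
for every plan $c$ financed in $\FF$ from a $\cG_s$-measurable surplus.
\end{proposition}

\begin{proof}
Let $\psi(c)=I(\rho U'(c))$, so that $\psi'(c)=\cT(\psi(c))/\cT(c)$. The derivative of $\log\cT(I(y))$ with respect to $\log y$ is $-\cT'(I(y))\leq-a$. Since $\rho<1$, this gives $\psi'\geq\lambda$. Thus $\psi(c)-\lambda c$ is nondecreasing, and it is nonnegative because $\psi>0$.

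Fix $c^*>0$ and put $\zeta=\psi(c^*)-\lambda c^*$. The function $c\mapsto U(\lambda c+\zeta)-\rho\lambda U(c)$ has derivative $\lambda[U'(\lambda c+\zeta)-U'(\psi(c))]$. This is nonpositive for $c<c^*$ and nonnegative for $c>c^*$. Therefore
\begin{equation}\label{pratt}
U(\lambda c+\zeta)-U(\psi(c^*))\geq\rho\lambda\big(U(c)-U(c^*)\big),\qquad c\geq0 .
\end{equation}
For $a=0$ this is a form of Pratt's comparison \cite{Pratt}.

Now take $c_r^*=I(f'(x_0)w(r)M_r)$. By Lemma \ref{value}(iii), the plans $c^*$ and $\psi(c^*)$ have prices $x_0,x_1$ and conditional utilities $f(x_0),f(x_1)$. So $\zeta$ has price $x_1-\lambda x_0$, and integrating \eqref{pratt} gives \eqref{key}.
\end{proof}

\begin{definition}
Let $f\leq g$ belong to $\cU$ and let $k\geq0$. The pair $(f,g)$ satisfies $\Pp(k)$ if $x^k(g-f)(x)$ is nondecreasing. It satisfies $\Dp(k)$ if $y^{-k}D(y)$ is nonincreasing, where $D=\tilde g-\tilde f$.
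\end{definition}

Both properties become weaker as $k$ increases.

\begin{corollary}\label{base}
In the setting of Proposition \ref{supplement}, let $\HH\supset\GG$ and $g=u^{\HH}_{s,\cG_s}$. Then $(f,g)$ satisfies $\Dp(1-a)$ almost surely.
\end{corollary}

\begin{proof}
Fix rational $x,y>0$ and $\rho\in(0,1)$. Take $x_0=I_f(y)$, $x_1=I_f(\rho y)$ and $x'=x_1+\lambda(x-x_0)$. If $c$ is financed in $\HH$ from $x$, then $\lambda c+\zeta$ is financed in $\HH$ from $x'$. Hence \eqref{key} gives $g(x')-f(x_1)\geq\rho\lambda(g(x)-f(x_0))$. Subtracting $\rho y(x'-x_1)=\rho\lambda y(x-x_0)$, we obtain
\[
g(x')-\rho yx'-\tilde f(\rho y)\geq\rho^{1-a}\big(g(x)-yx-\tilde f(y)\big).
\]
The left side is at most $D(\rho y)$. The supremum over $x$ yields $D(\rho y)\geq\rho^{1-a}D(y)$, and continuity extends this to all $y$ and $\rho$.
\end{proof}

\section{The Exterior Problem of Buying Information}\label{sec4}

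\subsection{Primal and dual gains}
We call a pair $f\leq g$ in $\cU$ normal if \eqref{normal} holds with $(f,g)$ in place of $(u^{\GG},u^{\HH})$.

\begin{lemma}\label{criterion}
A pair is normal if and only if it satisfies $\Dp(1)$. If $y_2<y_1$ and $D(y_2)/y_2<K<D(y_1)/y_1$, then $x_1=K+I_g(y_1)$ and $x_2=I_f(y_2)$ satisfy
\[
x_1<x_2,\qquad g(x_1-K)>f(x_1),\qquad g(x_2-K)<f(x_2).
\]
\end{lemma}

\begin{proof}
Put $G(x)=g(x-K)$ for $x>K$, so that $\tilde G(y)-\tilde f(y)=D(y)-Ky$.

Assume $\Dp(1)$, $G(x)\geq f(x)$ and $x'>x$. Let $y=f'(x)$ and $y'=G'(x')$. Then $\tilde G(y)\geq G(x)-xy\geq\tilde f(y)$, so $\tilde G\geq\tilde f$ on $(0,y]$. If $y'\leq y$, then
\[
G(x')=\tilde G(y')+x'y'\geq\tilde f(y')+x'y'\geq f(x').
\]
If $y'>y$, concavity gives $G(x')\geq G(x)+y'(x'-x)\geq f(x)+y(x'-x)\geq f(x')$. So the pair is normal.

If $\Dp(1)$ fails, there are $y_1,y_2,K$ as in the statement. Then
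\[
G(x_1)-x_1y_1=\tilde G(y_1)>\tilde f(y_1),\qquad f(x_2)-x_2y_2=\tilde f(y_2)>\tilde G(y_2).
\]
Bound the right sides below by $f(x_2)-x_2y_1$ and $G(x_1)-x_1y_2$, and add. This gives $(x_2-x_1)(y_1-y_2)>0$. The same two inequalities give $G(x_1)>f(x_1)$ and $G(x_2)<f(x_2)$.
\end{proof}

\begin{lemma}\label{transfer}
$\Dp(k)$ implies $\Pp(k\gu)$, and $\Pp(k)$ implies $\Dp(k/\gl)$.
\end{lemma}

\begin{proof}
Assume $\Dp(k)$. For $\theta\in[0,1]$, let $f_\theta\in\cU$ have conjugate $\tilde f+\theta D$. The map $\theta\mapsto f_\theta(x)=\inf_y(\tilde f(y)+\theta D(y)+xy)$ is concave and continuous, with supergradient $D(f_\theta'(x))$. Hence
\[
(g-f)(x)=\int_0^1D(f_\theta'(x))\,d\theta .
\]
For $\rho\geq1$, \eqref{classU} and $\Dp(k)$ give $D(f'_\theta(\rho x))\geq\rho^{-k\gu}D(f'_\theta(x))$. Integration proves $\Pp(k\gu)$.

Assume $\Pp(k)$, and now put $f_\theta=f+\theta(g-f)\in\cU$. In the same way,
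\[
D(y)=\int_0^1(g-f)(I_{f_\theta}(y))\,d\theta .
\]
By \eqref{classD} and $\Pp(k)$, the integrand at $\rho y$ is at most $\rho^{k/\gl}$ times the integrand at $y$.
\end{proof}

\begin{proposition}\label{suff}
Suppose that $\cT'\geq a$ with $a\in[0,1]$. For a renewal after $n$ reports, $(u^{\GG},u^{\HH})$ satisfies $\Dp\big((1-a)(\gu/\gl)^n\big)$. If $a=1$, then $(u^{\GG},u^{\HH})$ satisfies $\Dp(0)$ for every renewal.
\end{proposition}

\begin{proof}
\textit{(i) Finitely many reports.} If $n=0$, apply Corollary \ref{base} with $s=0$. Otherwise we may take $s=t_n$. Let $\cE_i=\cG_{t_i}$ and $\cE_i^-=\cF^S_{t_i}\vee\bigvee_{j<i}\mathcal R_j$. Let $A_i$ be the pair $(u^{\GG}_{t_i,\cE_i},u^{\HH}_{t_i,\cE_i})$, and define $A_i^-$ likewise with $\cE_i^-$. By Corollary \ref{base}, $A_n$ satisfies $\Dp(1-a)$.

Suppose that $A_i$ satisfies $\Dp(k)$. By Lemma \ref{transfer} it satisfies $\Pp(k\gu)$. This property is linear in the pair, so it passes to $A_i^-$ by Lemma \ref{value}(i). Hence $A_i^-$ satisfies $\Dp(k\gu/\gl)$.

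For $i\geq2$, both flows equal $\cE_{i-1}\vee\cF^S_r$ on $[t_{i-1},t_i)$. Subtracting the two instances of \eqref{dual}, we see that the dual differences satisfy
\[
D_{i-1}(y)=\E[D_i^-(yM_{t_i})\,|\,\cE_{i-1}].
\]
Thus $A_{i-1}$ satisfies $\Dp(k\gu/\gl)$ as well. By induction, $A_1^-$ satisfies $\Dp((1-a)(\gu/\gl)^n)$. If $t_1=0$, this pair is $(u^{\GG},u^{\HH})$. If $t_1>0$, apply \eqref{dual} once more on $[0,t_1)$.

\textit{(ii) Arbitrary renewals when $a=1$.} Let $f=u^{\GG}_{s,\cG_s}$ and $g=u^{\HH}_{s,\cG_s}$. By Corollary \ref{base} and Lemma \ref{transfer}, $g-f$ is nondecreasing. Since also $g\geq f$ and $g(0)=f(0)$,
\begin{equation}\label{super}
g(z_2)+f(z_1)\geq g(z_1)+f(z_2),\qquad0\leq z_1\leq z_2 .
\end{equation}
By Lemma \ref{transfer} it suffices to prove $\Pp(0)$ for $(u^{\GG},u^{\HH})$. If $s=0$, this follows from Lemma \ref{value}(i).

If $s>0$, we exchange paths at their first meeting, a classical coupling (see, e.g., \cite{Hobson}). The two flows have the same controls on $[0,s)$. Take any two such controls, with surplus processes $X^1,X^2$ started from $x_1<x_2$. Exchange the controls when these continuous processes first meet. This produces admissible processes $\underline X$ from $x_1$ and $\overline X$ from $x_2$, with the same total running utility. If they meet by time $s$, then $(\overline X_s,\underline X_s)=(X^1_s,X^2_s)$. Otherwise $\overline X_s=X_s^2>X_s^1=\underline X_s$. In both cases, using \eqref{super} in the second,
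\[
g(\overline X_s)+f(\underline X_s)\geq g(X_s^1)+f(X_s^2).
\]
Lemma \ref{value}(ii) now gives $u^{\HH}(x_2)+u^{\GG}(x_1)\geq u^{\HH}(x_1)+u^{\GG}(x_2)$, which is $\Pp(0)$.
\end{proof}

\subsection{Sharpness}
We first build counterexamples on finite rooted trees. Each tree has a \emph{value} in $\cU$, defined recursively from the values $f_j$ of its subtrees. A leaf has value $U$. A \emph{report node} carries a positive probability vector $(p_j)$ and has value $\sum p_jf_j$. A \emph{trading node} carries two positive probability vectors $(p_j),(q_j)$ and has value
\begin{equation}\label{trade}
f(x)=\max\Big\{\sum p_jf_j(x_j):\sum q_jx_j=x\Big\},\qquad\text{that is,}\quad\tilde f(y)=\sum p_j\tilde f_j(yq_j/p_j).
\end{equation}
All values are $C^2$ with negative second derivative. Write $\cT_f=-f'/f''$.

At a trading node we may prescribe $(q_j)$ and positive \emph{levels} $(x_j)$, and choose $p_j$ proportional to $q_j/f_j'(x_j)$. These levels are then optimal at $x=\sum q_jx_j$, and differentiation of \eqref{trade} gives
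\begin{equation}\label{steer}
\frac1{f'(x)}=\sum\frac{q_j}{f_j'(x_j)},\qquad\cT_f(x)=\sum q_j\cT_{f_j}(x_j).
\end{equation}

A \emph{tip} of strength $\nu\in(0,1)$ is a report node with two equally likely branches. Each leads to a trading node with two leaves and $q=(\frac12,\frac12)$. One has $p=(\frac{1+\nu}2,\frac{1-\nu}2)$, and the other has these probabilities reversed. The conjugate of the value of a tip is
\begin{equation}\label{tip}
\sum_\pm\frac{1\pm\nu}2\,\tilde U\Big(\frac y{1\pm\nu}\Big)=\tilde U(y)+\frac{\nu^2}2\,y\,\cT(I(y))+o(\nu^2).
\end{equation}

Consider a tree with value $f$ and one marked leaf. Let $f^\nu\geq f$ be the value after this leaf is replaced by a tip. There is a positive $C^1$ function $\phi$ such that, locally uniformly,
\begin{equation}\label{expand}
f^\nu=f+\nu^2\phi+o(\nu^2),\qquad\tilde f^\nu=\tilde f+\nu^2\phi\circ I_f+o(\nu^2).
\end{equation}
To see this, note that for any $f\leq g$ in $\cU$,
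\[
(g-f)\circ I_f\leq D\leq(g-f)\circ I_g,\qquad D\circ g'\leq g-f\leq D\circ f'.
\]
Pointwise convergence in $\cU$ or $\tilde\cU$ implies locally uniform convergence of the derivatives and their inverses. The two expansions in \eqref{expand} are therefore equivalent. They hold at the marked leaf by \eqref{tip}, with $\phi=\frac12U'\cT$. The first passes through report nodes and the second through trading nodes.

Let $e(x)=-\cT_f(x)\phi'(x)/\phi(x)$, which is the elasticity of $\phi\circ I_f$ at $y=f'(x)$. By \eqref{expand},
\begin{equation}\label{fail}
\text{if $e(x)>1$ for some $x$, then $(f,f^\nu)$ violates $\Dp(1)$ for all small $\nu$.}
\end{equation}

\begin{lemma}\label{amplify}
Suppose that $\inf\cT'<1$. Let $E_n$ be the supremum of $e(x)$ over $x>0$ and over marked trees with exactly $n$ report nodes, all on the path to the marked leaf. Then $E_n\geq(1-\inf\cT')(\gu/\gl)^n$.
\end{lemma}

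\begin{proof}
A single leaf has $e=1-\cT'$, which settles $n=0$. Take a tree admitted for $n$, with elasticity $e_1(x_1)>0$ at some $x_1$. Choose any $c_+,c_->0$ and $0<x<\min(c_+,c_-)$.

Form a trading node with three branches: the given tree at level $x_1$, a leaf at level $c_+$, and a leaf at a small level $\eta$. Take $q_1=\eta$, and choose $q_2,q_3$ so that the mean level is $x$. As $\eta\to0$, we have $q_2\to x/c_+\in(0,1)$ and $\cT(\eta)\leq\eta/\gl\to0$. By \eqref{steer}, the value $f_+$ of this node satisfies $\cT_{f_+}(x)\to x/\gamma(c_+)$. By \eqref{trade}, a trading node only multiplies $\phi\circ I_f$ and its argument by constants. The new elasticity is thus $e_+(x)=e_1(x_1)$.

Repeat the construction with $c_-$, using an unmarked leaf in place of the given tree. This gives a tree without report nodes whose value $f_-$ satisfies $\cT_{f_-}(x)\to x/\gamma(c_-)$.

Join the two trees by a report node with probabilities $p$ and $1-p$. Then $f=pf_++(1-p)f_-$ and $\phi=p\phi_+$, so
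\[
e(x)=e_+(x)\,\frac{\cT_f(x)}{\cT_{f_+}(x)}.
\]
As $p\to0$ and then $\eta\to0$, this tends to $e_1(x_1)\gamma(c_+)/\gamma(c_-)$. Hence $E_{n+1}\geq E_n\gu/\gl$.
\end{proof}

Call a tree \emph{simple} if its root is a report node, the children of the root are trading nodes, and their children are leaves.

\begin{lemma}\label{cross}
If $U$ is not CRRA, there are $x>0$ and simple trees with values $f_1,f_2$ such that $f_1'(x)=f_2'(x)$ and $f_1''(x)\neq f_2''(x)$.
\end{lemma}

\begin{proof}
Choose $c_0,c_1$ with $\gamma(c_0)\neq\gamma(c_1)$, and $0<x<\min(c_0,c_1)$. Let $\Gamma$ be the set of points $(xf'(x),-x^2f''(x))$ given by simple trees. It is convex, since two root reports can be merged into one. If the claim fails, $\Gamma$ contains no vertical segment. It then lies on a line $z_2=k_0+k_1z_1$.

Fix $\theta\in(0,1)$. Below a root with a single branch, place a trading node with leaves at the levels $c_0,c_1,\eta$ and with mean level $x$. Choose its weights so that $q_0\to(1-\theta)x/c_0$ and $q_1\to\theta x/c_1$ as $\eta\to0$. By \eqref{steer},
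\[
\frac1{xf'(x)}\to A_\theta:=\frac{1-\theta}{c_0U'(c_0)}+\frac\theta{c_1U'(c_1)},\qquad
\frac{\cT_f(x)}x\to B_\theta:=\frac{1-\theta}{\gamma(c_0)}+\frac\theta{\gamma(c_1)} .
\]
So $(1/A_\theta,1/(A_\theta B_\theta))$ lies on the line, and $1/B_\theta=k_0A_\theta+k_1$ is affine in $\theta$. This is impossible, because $B_\theta$ is affine and nonconstant.
\end{proof}

From these two trees we form the \emph{switching tree}. Its root is a report node with two equally likely branches. Each leads to a trading node with $p=q=(\frac12,\frac12)$ whose subtrees are the two simple trees, in opposite orders on the two branches. Its value is
\[
g(x)=\max_{|z|<x}\tfrac12\big(f_1(x+z)+f_2(x-z)\big).
\]
Put $f=\frac12(f_1+f_2)$. Then $g\geq f$, with equality exactly where $f_1'=f_2'$. Equality holds at the point $x$ of Lemma \ref{cross} and fails at nearby points $x'<x$. A small positive fee is thus accepted at $x'$ and refused at $x$. By Lemma \ref{criterion}, $(f,g)$ violates $\Dp(1)$.

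The next lemma, proved in Appendix \ref{appB}, turns trees into models. The root has depth one.

\begin{lemma}\label{embed}
Let $\varepsilon\in(0,1)$ and let a tree have value $g$. There are $h>0$ and a model with $T=1$ and $\alpha=\delta=0$ that has the following properties. The filtration $\FF$ is generated by the stock and the outcomes of the report nodes, those of depth $k$ being announced at time $kh$. Also, $\PP=\QQ$ on $\cF_h$, and
\begin{equation}\label{sandwich}
\varepsilon U+(1-\varepsilon)g\leq u^{\FF}\leq g .
\end{equation}
The bounds \eqref{sandwich} hold with $(u^{\GG},f)$ in place of $(u^{\FF},g)$ in each of these cases:
\begin{itemize}
\item[(a)] the tree arises from a marked tree with value $f$ by inserting a tip, and $\GG$ omits the outcome of the tip;
\item[(b)] the tree is the switching tree, $f=\frac12(f_1+f_2)$, and $\GG$ delays the outcome of the root until $3h$.
\end{itemize}
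\end{lemma}

As $\varepsilon\to0$, the functions $u^{\GG},u^{\FF}$ converge pointwise to $f,g$, and so do their conjugates. Therefore, if $(f,g)$ violates $\Dp(1)$, then so does $(u^{\GG},u^{\FF})$ for small $\varepsilon$.

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
\textit{(i)} If \eqref{cond} holds, apply Proposition \ref{suff} with $a=1-(\gl/\gu)^n$ and then Lemma \ref{criterion}. If \eqref{cond} fails, Lemma \ref{amplify} gives $E_n>1$. By \eqref{fail} and Lemmas \ref{embed}(a) and \ref{criterion}, there is a model in which the upgrade $\GG\subset\FF$ is not normal. Here $\GG$ consists of $n$ reports, all announced before the tip. So this upgrade is a renewal after $n$ reports.

\textit{(iii)} If $U$ is CRRA, scaling gives $u^{\HH}(x)=u^{\GG}(kx)$ for a constant $k\geq1$. The reservation price is $(1-1/k)x$, which is nondecreasing. Otherwise use the switching tree and Lemma \ref{embed}(b). There $\GG$ has a single report, at time $3h$, and $\FF$ delivers part of it at time $h$.

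\textit{(ii)} Sufficiency follows from (iii) and the last statement of Proposition \ref{suff}. If $\inf\cT'<1$ and $\gl<\gu$, then \eqref{cond} fails for large $n$, and (i) supplies a counterexample.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cancel}]
\textit{Step 1: the threshold.} Apply Proposition \ref{supplement} with $a=0$, $s=t$, $\cG_s=\cF_t$ and $f=\widehat V_t$. The supplement $\zeta$ uses only $\cF_t$ and prices, so it can be added to any subscription strategy without changing $\tau$. For $x_0<x_1$, \eqref{key} therefore gives
\[
\frac{V_t(x_1)-f(x_1)}{f'(x_1)}\geq\frac{V_t(x_0)-f(x_0)}{f'(x_0)}\geq0\qquad\text{a.s.}
\]
Thus $b_t=\sup\{x>0\text{ rational}:V_t(x)=f(x)\}$, with $\sup\emptyset=0$, is the required threshold.

\textit{Step 2: finiteness.} Let $g=V_t^0=u^{\FF}_{t,\cF_t}$. Since $f\leq V_t\leq g$, we have $b_t=\infty$ where $g\equiv f$. The complementary event is covered by countably many events $A=\{\E[J_t(c)|\cF_t]>f(x)\}$, with $c$ financed in $\FF$ from a rational $x$. Fix one of them. Put $y=f'(x)$, $\eta=ywM$ and $c^*=I(\eta)$. By concavity,
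\[
\Delta:=\E\Big[\int_t^T\eta(c-c^*)\,dr\,\Big|\,\cF_t\Big]\in(0,\infty]\quad\text{on }A .
\]
Fix $N\geq1$. For small $\rho$ we have $I(\rho\eta)\geq\rho^{-1/\gu}c^*\geq2Nc^*$. The plan $c^\rho=(I(\rho\eta)-Nc^*)+Nc$ is then financed in $\FF$ from $I_f(\rho y)$. Using concavity again,
\[
D(\rho y)\geq(g-f)(I_f(\rho y))\geq N\,\E\Big[\int_t^TU'(c^\rho)(c-c^*)\,dr\,\Big|\,\cF_t\Big].
\]
By \eqref{classU}, the ratio $U'(c^\rho)/(\rho\eta)$ is at most $2^{\gu}$ and tends to one as $\rho\to0$. Also $\E[\int_t^T\eta c^*dr|\cF_t]=xy<\infty$. Fatou's lemma along a sequence $\rho\downarrow0$ gives $\liminf D(\rho y)/\rho\geq N\Delta$.

Since $N$ is arbitrary, on $A$ there is $y_1$ with $D(y_1)>Ky_1$, where $K=\kappa(T-t)$. Then $g(z-K)>f(z)$ at $z=K+I_g(y_1)$, and hence at some rational $z$. Setting $K$ aside pays for the whole subscription, so $V_t(z)\geq g(z-K)>f(z)$. Thus $b_t<\infty$ on $A$.

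\textit{Step 3: necessity of DARA.} Suppose that $\cT'<0$ somewhere. Apply \eqref{fail} and Lemma \ref{embed}(a) to the tree consisting of a single marked leaf. We obtain a model whose only private information is a tip at time $h$, and in which $(u^{\FF^S},u^{\FF})$ violates $\Dp(1)$. Take $y_1,y_2,K,x_1,x_2$ from Lemma \ref{criterion} for this pair, and let $\kappa=K/h$. We have $\widehat V_0=u^{\FF^S}$, and the choice $\tau=h$ shows that $V_0(x_1)\geq u^{\FF}(x_1-K)>\widehat V_0(x_1)$.

Now let $f=u^{\FF^S}_{h,\cF_h^S}$ and $g=u^{\FF}_{h,\cF_h^S}$. The density $H$ depends only on the tip and the increments of $R$ after $h$. So Lemma \ref{value}(i),(iii) shows that $f,g$ are deterministic, and that $\tilde u^{\FF^S}=h\tilde U+\tilde f$ and $\tilde u^{\FF}=h\tilde U+\tilde g$. In particular $\tilde g(y_2)-Ky_2<\tilde f(y_2)$.

Take any subscription strategy from $x_2$, and let $B=\{\tau\geq h\}\in\cF_{h-}=\cF_h^S$. Off $B$ the investor only ever sees prices. As $\PP=\QQ$ on $\cF_h$, we have $\E[\int_0^hc\,dr+X_h+K\mathbf 1_B]\leq x_2$. Consequently
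\begin{align*}
\E[J_0(c)]&\leq\E\Big[\int_0^hU(c_r)dr+\mathbf 1_Bg(X_h)+\mathbf 1_{B^c}f(X_h)\Big]\\
&\leq h\tilde U(y_2)+\PP(B)\big(\tilde g(y_2)-Ky_2\big)+\PP(B^c)\tilde f(y_2)+x_2y_2\\
&\leq\tilde u^{\FF^S}(y_2)+x_2y_2=\widehat V_0(x_2).\qedhere
\end{align*}
\end{proof}

We close with a sensitivity result for the amount of information purchased.

\begin{corollary}
Assume \eqref{cond}. Given $n+1$ reports at increasing fixed dates in $[0,T)$, let $\GG^k$ be generated by prices and the first $k$ reports. Suppose that $\GG^k$ is sold at time zero for $K_k$, where $0=K_0\leq\dots\leq K_{n+1}$. Then the largest optimal $k$ is nondecreasing in initial wealth and nonincreasing in the initial habit.
\end{corollary}

\begin{proof}
Let $k$ be optimal at the surplus $x$, and let $j<k$. The upgrade $\GG^j\subset\GG^k$ is a renewal after $j\leq n$ reports, so it is normal. It is accepted at the surplus $x-K_j$ for the fee $K_k-K_j$. Hence $k$ is at least as good as $j$ at every $x'>x$.
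\end{proof}

\appendix

\section{Proof of Lemma \ref{value}}\label{appA}

\textit{Construction.} Let $\mathcal C$ be the set of plans financed in $\HH$ from one unit at time $t$. It is convex and stable under pasting along countable $\cH_t$-measurable partitions. The plans financed from $\xi$ are $\xi\mathcal C$. For $c\in\mathcal C$ and $y\geq1$, the inequality $U(xc)\leq\tilde U(yH)+yHxc$ and \eqref{budget} give
\begin{equation}\label{bound}
\Phi_c(x):=\E[J_t(xc)|\cE]\leq(T-t)\E[\tilde U(yH)|\cE]+xy\,\E[H|\cE].
\end{equation}
The same argument controls positive parts, so all conditional expectations of utilities are well defined.

By concavity, mixing with a small multiple of a constant plan shows that the essential supremum is unchanged if we use only plans bounded below by a positive constant. For such plans $\Phi_c\in\cU$. Choose a sequence $(c^j)$ of them whose supremum equals the essential supremum at every rational $x$, and put $u=\sup_j\Phi_{c^j}$. By \eqref{bound}, $u$ is finite and integrable.

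Let $\ell_\beta(x)=\int_1^xz^{-\beta}dz$. A nondecreasing, nonconstant function lies in $\cU$ if and only if it is a concave function of $\ell_{\gl}$ and a convex function of $\ell_{\gu}$. Indeed, these two properties force its one-sided derivatives to agree, and then they amount to \eqref{classU}.

As a supremum, $u$ is nondecreasing and convex in $\ell_{\gu}$, hence continuous. So $\Phi_c\leq u$ at all $x$ simultaneously, which proves the formula for $u(\xi)$ where $\xi>0$. Letting $x\to0$ and then $y\to\infty$ in \eqref{bound}, and comparing with a constant plan, gives $u(0)=(T-t)U(0)<u(1)$. This covers $\xi=0$ and shows that $u$ is nonconstant.

It remains to prove concavity in $\ell_{\gl}$. Let $\mathfrak m$ be the equally weighted power mean of exponent $1-\gl$, which is the midpoint in the variable $\ell_{\gl}$. It is concave and homogeneous of degree one. Fix rational $x_1,x_2>0$, and put $x=\mathfrak m(x_1,x_2)$ and $(\lambda_1,\lambda_2)=\nabla\mathfrak m(x_1,x_2)$. Then $\lambda_1x_1+\lambda_2x_2=x$ and $\mathfrak m(z_1,z_2)\leq\lambda_1z_1+\lambda_2z_2$. The plan $c=(\lambda_1x_1c^i+\lambda_2x_2c^j)/x$ belongs to $\mathcal C$, and
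\[
U(xc)\geq U(\mathfrak m(x_1c^i,x_2c^j))\geq\tfrac12U(x_1c^i)+\tfrac12U(x_2c^j).
\]
Hence $u(x)\geq\frac12(u(x_1)+u(x_2))$. By continuity $u$ is concave in $\ell_{\gl}$, so $u\in\cU$.

\textit{Parts (i) and (ii).} Given $\xi>0$ and $\varepsilon>0$, use $c^j$ on the event that $j$ is the first index with $\Phi_{c^j}(\xi)>u(\xi)-\varepsilon$. This produces a conditionally $\varepsilon$-optimal plan. In (i) and (ii), the inequality $\leq$ follows by conditioning on $\cE'$. The reverse inequality follows by using an $\varepsilon$-optimal plan given $\cE'$, from time $t$ or $t'$ respectively. In (ii), $X_{t'}$ is $\cE'$-measurable because $X$ is continuous.

\textit{Part (iii).} Under $\QQ$, the process $R-R_t$ is a Brownian motion independent of $\cE$. It therefore has the martingale representation property in $(\cE_r)$. Let $c\geq0$ be progressive for this filtration, and let $\chi\geq0$ be $\cE_{t'}$-measurable. Then
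\[
X_r=\E^{\QQ}\Big[\int_r^{t'}wc\,dv+\chi\,\Big|\,\cE_r\Big]
\]
solves \eqref{surplus} with $K=0$, provided that the price $X_t=\E[\int_t^{t'}wMc\,dr+M_{t'}\chi|\cE]$ is finite.

Put $v=u^{\HH}_{t',\cE_{t'}}$, omitting $v$ and $\chi$ if $t'=T$, and let $\bar H_r=\E[H|\cE_r]$. For $y\geq1$, Jensen's inequality and \eqref{bound} give
\begin{align*}
U(1)-yw\bar H_r&\leq\tilde U(yw\bar H_r)\leq\E[\tilde U(H)|\cE_r],\\
v(1)-y\bar H_{t'}&\leq\tilde v(y\bar H_{t'})\leq(T-t')\E[\tilde U(H)|\cE_{t'}].
\end{align*}
These bounds are integrable. After rescaling $y$ by $\bar H_t$, we find that the right side $\Psi(y)$ of \eqref{dual} lies in $\tilde\cU$ and can be differentiated under the expectation.

Part (ii), Fenchel's inequality and the supermartingale property give $u(x)\leq\Psi(y)+xy$ for all $x,y$. The pair $c=I(ywM)$, $\chi=I_v(yM_{t'})$ has price $-\Psi'(y)$ and conditional utility $\Psi(y)-y\Psi'(y)$. So equality holds at $x=-\Psi'(y)$. This proves $\tilde u=\Psi$ and the remaining assertions. \qed

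\section{Proof of Lemma \ref{embed}}\label{appB}

\textit{The model.} Let $N$ bound the depths of all nodes, and put $h=\varepsilon/N$. Under $\QQ$, take a Brownian motion $R$ and, independently for each report node, an outcome with law $(p_j)$. Define $\FF$ as in the statement, with the usual augmentation. At each trading node, split $\mathbb R$ into consecutive intervals to which the law of $R_h$ gives the masses $q_j$. If the node has depth $k$, it selects branch $j$ when $R_{(k+1)h}-R_{kh}$ lies in the $j$th interval. A report node selects the branch given by its outcome. These choices determine a path from the root to a leaf.

Let $d\PP/d\QQ$ be the product of the ratios $p_j/q_j$ over the trading nodes on this path. It has mean one and is bounded above and away from zero. Its density process equals one up to time $h$, is a stochastic integral with respect to $R$, and is constant after time $\varepsilon$. By Girsanov's theorem, $S_t=\exp(R_t-t/2)$ defines a market with $\sigma=1$ that satisfies Assumption \ref{as:M}.

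\textit{The bounds.} Let $Y=x+\int\pi\,dR\geq0$. Let $g^{(k)}$ be the value of the node of depth $k$ on the path, or $U$ if the path has ended. It is $\cF_{kh-}$-measurable, as is $Y_{kh}$. We claim that
\begin{equation}\label{step}
\E\big[g^{(k+1)}(Y_{(k+1)h})\,\big|\,\cF_{kh-}\big]\leq g^{(k)}(Y_{kh}),\qquad1\leq k<N .
\end{equation}
Given $\cF_{kh-}$, branch $j$ has $\PP$-probability $p_j$. Given the branch as well, $\PP$ and $\QQ$ agree on $\cF_{(k+1)h-}$. Let $x_j$ be the corresponding conditional mean of $Y_{(k+1)h}$. Since $Y$ is a $\QQ$-supermartingale, $\sum q_jx_j\leq Y_{kh}$ at a trading node, and $x_j\leq Y_{kh}$ at a report node or a leaf. Jensen's inequality gives \eqref{step}.

Jensen's inequality also applies on $[0,h]$ and $[\varepsilon,1]$, so $\E[U(Y_1)]\leq g(x)$. Replicating the maximizers in \eqref{trade} at trading nodes, and not trading otherwise, gives a process $Y^*$ with $\E[U(Y^*_\varepsilon)]=g(x)$.

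A plan financed from $x$ satisfies $\int_0^1c\,dr\leq Y_1$ for its portfolio. Hence $J_0(c)\leq U(Y_1)$, which is the upper bound in \eqref{sandwich}. For the lower bound, set aside $\varepsilon x$ and consume at rate $x$ until time $\varepsilon$. Invest the rest to obtain $(1-\varepsilon)Y^*_\varepsilon$, and consume at rate $Y^*_\varepsilon$ afterwards.

\textit{Case (a).} Averaging $d\PP/d\QQ$ over the outcome of the tip replaces its factor $1\pm\nu$ by one. So the price and the remaining announcements have the same law as in the model built from the original marked tree with the same $h$. The bounds just proved apply to that model.

\textit{Case (b).} We have $\PP=\QQ$ on $\cF_{3h}$. The outcome of the root is uniform and independent of $R$, so the index of the simple tree reached at depth three is uniform and independent of $\cF^S_{3h}$. For a $\GG$-strategy, $Y_{3h}$ is $\cF^S_{3h}$-measurable. Thus \eqref{step} gives $\E[U(Y_1)]\leq\E[f(Y_{3h})]\leq f(x)$. Equality holds if the investor does not trade before $3h$, from which time $\GG$ and $\FF$ coincide, and trades optimally afterwards. The passage to consumption is as above. \qed

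\end{document}
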